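# A short proof of the properties of simplicial depths for fuzzy random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** González-De La Fuente, Nieto-Reyes and Terán stated that their two simplicial depths for fuzzy sets are affine invariant, maximal at a center of symmetry, and monotone in both an algebraic and a metric sense, for continuous symmetric fuzzy random variables. We derive maximality and both kinds of monotonicity, for the two depths at once, from an upper bound and a three-point inequality. The argument needs no strict convexity and also covers the $\rho_1$ metric. One clause of the original theorem is false: the modified simplicial depth is not affine invariant in dimension $p\ge2$. We prove all the other clauses and determine exactly which matrices leave that depth invariant.

## 1. Introduction

A depth function ranks the elements of a space by how central they are in a distribution. Liu's simplicial depth [8] is a standard example in $\mathbb R^p$, and Zuo and Serfling [16] listed the properties such a ranking should have. For fuzzy data, González-De La Fuente, Nieto-Reyes and Terán [4] formulated a corresponding list. It includes affine invariance (P1), maximality at a center of symmetry (P2), and monotonicity from a deepest element, along convex combinations (P3a) or along metric segments (P3b).

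In [5], those authors introduced the modified simplicial depth $D_{mS}$ and the simplicial depth $D_{FS}$. Their main result [5, Theorem 5.2] states that, for an $F$-symmetric fuzzy random variable with continuously distributed support function, both depths satisfy P1, P2, P3a, and P3b for the metrics $\rho_r$ with $1<r<\infty$. Their proof follows that for the simplicial band depth [9]. It studies a polynomial through its derivative, proves P3a for $D_{mS}$ by cases, and then adapts the argument to $D_{FS}$. Property P3b is imported from an equivalence theorem [4, Theorem 5.4] which rests on the strict convexity of $L^r$.

In this paper we reverse that order. We prove P3b directly, and P3a follows as a special case. Both depths are at most $c=1-2^{-p}$, and whenever $B$ is metrically between $A$ and $C$ they satisfy
$$D(B;\mathcal X)\ \ge\ D(A;\mathcal X)+D(C;\mathcal X)-c.$$
Under symmetry a deepest set $A$ has depth $c$, so two terms cancel and monotonicity remains.

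The theorem cannot be proved exactly as printed, because **$D_{mS}$ violates P1 when $p\ge2$**, even under the stated hypotheses. We prove every other assertion, and replace the false one by a sharp statement.

Several ingredients are known. The formula for the univariate probability and the change of direction used for P1 are in [5]; we prove them again. That integrals and infima of univariate depths inherit their properties is a theme of [11, 10]. The three-point inequality adapts the fact that non-negative quasi-convex functions are $P$-functions, a class closed under sums [3]. The description of metric betweenness in $L^1$ as pointwise betweenness is classical. For $p=1$, the paper [6] relates the maximizers of the simplicial depths to medians of the support function, and proves P3b with $\rho_1$ for a different depth, the $L^1$-depth. Finally, averaging over directions is known to destroy affine invariance for multivariate depths [1, 14, 15], and our counterexample is an instance of that phenomenon.

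Section 2 fixes the notation and Section 3 recalls the two depths. The results are stated in Section 4 and discussed in Section 5. Section 6 contains the proofs. References to [5, 6, 7] use the statements and numbering of the arXiv versions.

## 2. Notation and preliminaries

Let $\mathcal F_c(\mathbb R^p)$ be the class of maps $A:\mathbb R^p\to[0,1]$ whose levels $A_\alpha$ are non-empty, compact and convex. Here $A_\alpha=\{A\ge\alpha\}$ for $\alpha\in(0,1]$, and $A_0$ is the closure of $\{A>0\}$. We write $\mathrm I_K$ for the indicator of $K$, $\nu$ for Lebesgue measure on $[0,1]$, and $\mathcal V_p$ for the uniform probability on the unit sphere $\mathbb S^{p-1}$. The *support function*
$$s_A(u,\alpha)=\max_{x\in A_\alpha}\langle u,x\rangle,\qquad (u,\alpha)\in\mathbb S^{p-1}\times[0,1],$$
is bounded, and it is continuous in $u$.

### 2.1. Arithmetics and metrics

Sums, scalar multiples and linear images of fuzzy sets, as given by Zadeh's extension principle, act level by level [12, 2]. Hence, for $\lambda\in[0,1]$ and a non-singular matrix $M$,
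$$s_{(1-\lambda)\cdot A+\lambda\cdot B}=(1-\lambda)s_A+\lambda s_B,\tag{1}$$
$$s_{M\cdot A+B}(u,\alpha)=\|M^Tu\|\,s_A(g(u),\alpha)+s_B(u,\alpha),\qquad g(u):=\frac{M^Tu}{\|M^Tu\|}.\tag{2}$$
For $r\in[1,\infty)$, set $\rho_r(A,B)=\|s_A-s_B\|_r$, the norm being that of $L^r(\mathcal V_p\otimes\nu)$.

### 2.2. Fuzzy random variables

A map $\mathcal X$ from a probability space to $\mathcal F_c(\mathbb R^p)$ is a *fuzzy random variable* [13] if $\{\mathcal X_\alpha\cap K\ne\emptyset\}$ is an event for every $\alpha$ and every compact convex $K$. Let $F_{u,\alpha}$ be the distribution function of $s_{\mathcal X}(u,\alpha)$. We write $\mathcal X\in C^0[\mathcal F_c(\mathbb R^p)]$ if every $F_{u,\alpha}$ is continuous.

### 2.3. Symmetry and depth

The variable $\mathcal X$ is *$F$-symmetric* with respect to $U$ if $s_{\mathcal X}(u,\alpha)-s_U(u,\alpha)$ has the same law as its negative, for every $(u,\alpha)$. The following properties come from [4]. In them, $B$ and $C$ range over $\mathcal F_c(\mathbb R^p)$, and $A$ is any maximizer of $D(\cdot;\mathcal X)$.

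- **P1.** $D(M\cdot C+B;M\cdot\mathcal X+B)=D(C;\mathcal X)$ for every non-singular $M$.
- **P2.** If $\mathcal X$ is $F$-symmetric with respect to $U$, then $U$ maximizes $D(\cdot;\mathcal X)$.
- **P3a.** $D(A;\mathcal X)\ge D((1-\lambda)\cdot A+\lambda\cdot B;\mathcal X)\ge D(B;\mathcal X)$ for every $\lambda\in[0,1]$.
- **P3b** (for a metric $d$). $D(A;\mathcal X)\ge D(B;\mathcal X)\ge D(C;\mathcal X)$ whenever $d(A,C)=d(A,B)+d(B,C)$.

## 3. Simplicial depths for fuzzy sets

Let $\mathcal X_1,\dots,\mathcal X_{p+1}$ be independent copies of $\mathcal X$, and put
$$q_A(u,\alpha)=\mathbb P\Big(\min_i s_{\mathcal X_i}(u,\alpha)\le s_A(u,\alpha)\le\max_i s_{\mathcal X_i}(u,\alpha)\Big),\qquad G_{A,\mathcal X}(u)=\int_{[0,1]}q_A(u,\alpha)\,d\nu(\alpha).$$

**Definition 3.1** ([5]). The *modified simplicial depth* and the *simplicial depth* of $A$ are, respectively,
$$D_{mS}(A;\mathcal X)=\int_{\mathbb S^{p-1}}G_{A,\mathcal X}\,d\mathcal V_p,\qquad D_{FS}(A;\mathcal X)=\inf_{u\in\mathbb S^{p-1}}G_{A,\mathcal X}(u).$$

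In [5] the depths are also written with the expectation outside the integrals. The two forms agree by Fubini's theorem. The required measurability is checked at the end of Section 6.

## 4. Properties of $D_{mS}$ and $D_{FS}$

Throughout, $c=1-2^{-p}$.

**Proposition 4.1.** *Let $\mathcal X\in C^0[\mathcal F_c(\mathbb R^p)]$, let $D$ be $D_{mS}$ or $D_{FS}$, and let $A,B,C\in\mathcal F_c(\mathbb R^p)$.*

*(i) $D(A;\mathcal X)\le c$, with equality if $\mathcal X$ is $F$-symmetric with respect to $A$.*

*(ii) If $\rho_r(A,C)=\rho_r(A,B)+\rho_r(B,C)$ for some $r\in[1,\infty)$, then*
$$D(B;\mathcal X)\ge D(A;\mathcal X)+D(C;\mathcal X)-c.$$

**Theorem 4.2.**

*(a) If $\mathcal X\in C^0[\mathcal F_c(\mathbb R^p)]$ is $F$-symmetric, then $D_{mS}$ and $D_{FS}$ satisfy P2, P3a, and P3b for $\rho_r$ for every $r\in[1,\infty)$.*

*(b) For every fuzzy random variable, $D_{FS}$ satisfies P1, and $D_{mS}$ satisfies the identity in P1 whenever $M$ is a non-zero multiple of an orthogonal matrix. In particular, $D_{mS}$ satisfies P1 when $p=1$.*

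The restriction on $M$ in (b) cannot be relaxed at all.

**Proposition 4.3.** *Let $Z$ be a standard normal vector in $\mathbb R^p$, $p\ge2$. Then $\mathcal X=\mathrm I_{\{Z\}}$ is $F$-symmetric and belongs to $C^0[\mathcal F_c(\mathbb R^p)]$. For every non-singular $M$ which is not a multiple of an orthogonal matrix, there is $x\in\mathbb R^p$ such that*
$$D_{mS}(M\cdot\mathrm I_{\{x\}};M\cdot\mathcal X)<D_{mS}(\mathrm I_{\{x\}};\mathcal X).$$

For instance, one can take $p=2$, $M=\mathrm{diag}(2,1)$ and $x=(1,0)$.

## 5. Discussion

Theorem 4.2 contains every true assertion of [5, Theorem 5.2]. The argument given there for P1 uses only that the map $g$ in (2) is a bijection of the sphere. This is enough for an infimum, but an integral also requires $g$ to preserve $\mathcal V_p$. The invariance that survives for $D_{mS}$ includes the rigid-body invariance considered for other depths in [7].

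The present proof gives two things beyond the original one. First, it includes $r=1$, where the equivalence between P3a and P3b is unavailable [7, Remark 4.23]. Second, it applies to every deepest set, as P3a and P3b demand, whereas the proof of P3a in [5] starts from the center of symmetry. The distinction matters. If $p=1$ and $\mathcal X=\mathrm I_{\{Y\}}$ with $Y$ uniform on $[-2,-1]\cup[1,2]$, then every $\mathrm I_{\{x\}}$ with $|x|\le1$ is deepest.

Symmetry serves only to supply a fuzzy set of depth $c$. Thus P3a and P3b hold for any $\mathcal X\in C^0[\mathcal F_c(\mathbb R^p)]$ for which that value is attained. Likewise, if the depth is based on a subfamily $\mathcal J\subseteq\mathcal F_c(\mathbb R^p)$, as [4, 5] allow, the proof is unchanged provided $\mathcal J$ contains a set of depth $c$, such as the center of symmetry. This proviso is needed in the symmetric case: P3a, with $\lambda=1$ and $B$ the center, forces a deepest element of $\mathcal J$ to have depth $c$.

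## 6. Proofs

**Proof of Proposition 4.1.** (i) The number $s_A(u,\alpha)$ lies outside the range of the $p+1$ independent values $s_{\mathcal X_i}(u,\alpha)$ exactly when all of them are below it or all are above it. Since $F_{u,\alpha}$ is continuous,
$$q_A(u,\alpha)=h\big(F_{u,\alpha}(s_A(u,\alpha))\big),\qquad h(y):=1-y^{p+1}-(1-y)^{p+1}.\tag{3}$$
The function $h$ is concave on $[0,1]$ and symmetric about $1/2$, so $q_A\le h(1/2)=c$. If $\mathcal X$ is $F$-symmetric with respect to $A$, then $F_{u,\alpha}(s_A(u,\alpha))=1/2$ for all $(u,\alpha)$, and $q_A\equiv c$. This proves (i).

(ii) Put $a=s_A-s_B$ and $b=s_B-s_C$. By the triangle inequality and the hypothesis,
$$\|a+b\|_r\le\big\||a|+|b|\big\|_r\le\|a\|_r+\|b\|_r=\|a+b\|_r .$$
Hence $|a+b|=|a|+|b|$, that is, $ab\ge0$, almost everywhere. By Fubini's theorem, for almost every $\alpha$ we have $ab\ge0$ for almost every $u$, and then for every $u$ by continuity.

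At these points $s_B$ lies between $s_A$ and $s_C$. As $F_{u,\alpha}$ is monotone and $h$ is concave, (3) gives
$$q_B\ \ge\ \min\{q_A,q_C\}\ =\ q_A+q_C-\max\{q_A,q_C\}\ \ge\ q_A+q_C-c.$$
Integrating in $\alpha$ yields $G_{B,\mathcal X}\ge G_{A,\mathcal X}+G_{C,\mathcal X}-c$ on the whole sphere. Take the mean over $u$ for $D_{mS}$, and the infimum for $D_{FS}$. $\square$

**Proof of Theorem 4.2.**

*Properties P2, P3b and P3a.* Proposition 4.1(i) gives P2 and shows that every maximizer $A$ has depth $c$. Part (ii) then reads $D(B;\mathcal X)\ge D(C;\mathcal X)$, which gives P3b. By (1), the set $E=(1-\lambda)\cdot A+\lambda\cdot B$ satisfies $\rho_r(A,E)=\lambda\rho_r(A,B)$ and $\rho_r(E,B)=(1-\lambda)\rho_r(A,B)$. So P3a is P3b applied to $A,E,B$.

*Property P1.* Fix $(u,\alpha)$. By (2), one strictly increasing affine function sends $s_C(g(u),\alpha)$ to $s_{M\cdot C+B}(u,\alpha)$ and each $s_{\mathcal X_i}(g(u),\alpha)$ to $s_{M\cdot\mathcal X_i+B}(u,\alpha)$. It preserves the order of these numbers, so
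$$G_{M\cdot C+B,\,M\cdot\mathcal X+B}=G_{C,\mathcal X}\circ g.\tag{4}$$
As $g$ is a bijection of $\mathbb S^{p-1}$, the two sides have the same infimum as $G_{C,\mathcal X}$. If $M$ is a multiple of an orthogonal matrix, then $g$ is an orthogonal map and preserves $\mathcal V_p$, so they also have the same mean as $G_{C,\mathcal X}$. $\square$

**Proof of Proposition 4.3.** Each $s_{\mathcal X}(u,\alpha)=\langle u,Z\rangle$ is standard normal. Thus $\mathcal X$ belongs to $C^0[\mathcal F_c(\mathbb R^p)]$ and is $F$-symmetric with respect to $\mathrm I_{\{0\}}$. By (3),
$$G_{\mathrm I_{\{x\}},\mathcal X}(u)=\psi(\langle u,x\rangle),\qquad \psi=h\circ\Phi,$$
where $\Phi$ is the standard normal distribution function. Since $h$ is strictly concave and symmetric about $1/2$, the function $\psi$ is even and strictly decreasing on $[0,\infty)$.

Let $\sigma$ be the operator norm of $M$, and choose unit vectors $x,w$ with $Mx=\sigma w$. We have $\|M^Tu\|\le\sigma$ on the sphere, with equality only on the kernel of the positive semidefinite matrix $\sigma^2I-MM^T$. That kernel is a proper subspace, because $M/\sigma$ is not orthogonal. Outside it and the hyperplane $w^\perp$, hence for $\mathcal V_p$-almost every $u$,
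$$|\langle g(u),x\rangle|=\frac{\sigma}{\|M^Tu\|}\,|\langle u,w\rangle|>|\langle u,w\rangle|.$$
By (4) and the rotation invariance of $\mathcal V_p$,
$$D_{mS}(M\cdot\mathrm I_{\{x\}};M\cdot\mathcal X)=\int\psi(\langle g(u),x\rangle)\,d\mathcal V_p(u)<\int\psi(\langle u,w\rangle)\,d\mathcal V_p(u)=D_{mS}(\mathrm I_{\{x\}};\mathcal X).\qquad\square$$

**Proof that the depths are well defined.** It suffices to show that $s_{\mathcal X(\omega)}(u,\alpha)$ is jointly measurable in $(\omega,u,\alpha)$; a constant $\mathcal X$ covers $s_A$. The set $\{s_{\mathcal X}(u,\alpha)\ge t\}$ is the union over $n$ of the events that $\mathcal X_\alpha$ meets $\{x:\|x\|\le n,\ \langle u,x\rangle\ge t\}$. Together with continuity in $u$, this gives measurability in $(\omega,u)$ for each fixed $\alpha$.

For $\alpha>0$, the level $A_\alpha$ is the intersection of the nested compact sets $A_\beta$, $\beta<\alpha$, so support functions are left continuous in $\alpha$. Therefore $s_{\mathcal X(\omega)}(u,\alpha)$ is the pointwise limit of the jointly measurable functions $s_{\mathcal X(\omega)}(u,\lfloor n\alpha\rfloor/n)$. $\square$
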